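\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\am}{\operatorname{am}}
\newcommand{\gm}{\operatorname{gm}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}

\title{The largest admissible preconditioner for solving multilinear systems with strong $\M$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the stationary preconditioned iteration $x_{j+1}^{[m-1]}=x_j^{[m-1]}+W(b-\A x_j^{m-1})$, $x_0=0$, where $\A$ is a strong $\M$-tensor of order $m\ge3$ and dimension $n$. We characterize the \emph{admissible} matrices $W$, those for which it converges with nonnegative residuals for every $b>0$. This enlarges the parameter range $[0,1]$ of the preconditioners of Khosravi Dehdezi and Karimi to the largest admissible box. There is a largest admissible matrix $W_*$. At every step it is at least as accurate as every $W\ge O$ with a nonnegative iteration tensor. Its asymptotic convergence factor is at most $1-1/(nm^{n-1})$ for all such $\A$ and $b$, and at most $1-n^{-(m-2)/(m-1)}/(m-1)$ if $\A$ is symmetric. Among admissible matrices, exponential dependence on $n$ is unavoidable in the first bound, and the exponent in the second is optimal. For nonnegative $W$ with nonnegative iteration tensor, no bound below one depends only on $m$ and $n$.
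\end{abstract}

\section{Introduction}
Tensors store the coefficients of homogeneous polynomial systems, and such systems occur in numerical partial differential equations, data mining and complementarity problems \cite{DW,Guo}. The basic example is the multilinear system
\begin{equation}\label{sys}
\A x^{m-1}=b,\qquad (\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.
\end{equation}
Throughout the paper $m\ge3$, $n\ge2$, $\A$ is a strong $\M$-tensor and $b>0$.

Ding and Wei in \cite{DW} proved that \eqref{sys} then has exactly one positive solution $x_*$. Liu, Li and Vong in \cite{LLV} introduced tensor splitting methods based on the majorization matrix $M=(a_{il\dots l})$. Li, Liu and Vong in \cite{LiLV}, Cui, Li and Song in \cite{Cui}, and Liu, Li and Vong in \cite{SOR} accelerated these methods by sparse preconditioners. Khosravi Dehdezi and Karimi in \cite{KK} proposed the preconditioner $P_{\alpha\beta}(s,k)=I+S^s_\alpha+K^k_\beta$, and gave convergence and comparison results for Jacobi, Gauss--Seidel and SOR type schemes with parameters in $[0,1]$. Beik, Najafi-Kalyani and Jbilou in \cite{Beik} analysed a general class of preconditioners extracted from $M$. Li, Guan and Wang in \cite{LGW} proved monotone convergence, with residuals of one sign, for the iteration that inverts $M$ and for its splittings. Guo in \cite{Guo} compared the iterates of splittings of $M$ term by term. The last two papers also study the rate through the Jacobian at the solution. Methods that are not stationary include the Newton methods of \cite{He,LXG} and the Anderson acceleration of \cite{Niu}; they are outside the comparisons made here.

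The preconditioned splitting methods above can all be written as
\begin{equation}\label{iter}
x_{j+1}^{[m-1]}=x_j^{[m-1]}+Wr_j,\qquad r_j=b-\A x_j^{m-1},\qquad x_0=0,
\end{equation}
where powers in brackets are componentwise and the matrix $W$ does not depend on $j$ or $b$. The starting point is the one used in \cite{KK}. The theory of weak regular splittings covers the case where $W$ and the iteration tensor $\I-W\A$ are nonnegative. We call such a $W$ \emph{classical}. This condition involves $\A$ only through $M$, and it forces $W\le M^{-1}$. Thus no classical preconditioner improves on $W=M^{-1}$.

We pass this barrier by imposing a condition on the columns of $W$ that involves the whole tensor. The results are the following.
\begin{enumerate}
\item Iteration \eqref{iter} converges with nonnegative residuals for every $b>0$ if and only if $W$ is \emph{admissible} in the sense of Definition \ref{adm} (Theorem \ref{char}).
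\item The matrix $P_{\alpha\beta}(s,k)$ is admissible on an explicit box of parameters that contains the unit box, and on no larger box (Proposition \ref{range}). On this box, the Jacobi, Gauss--Seidel and SOR type schemes preconditioned from the right, with $0<\omega\le1$, converge and are at least as accurate at every step as the unpreconditioned ones (Proposition \ref{aor}).
\item There is a largest admissible matrix $W_*$, and it is at least as accurate at every step as every classical matrix (Proposition \ref{largest}). Its asymptotic convergence factor is at most
\[
1-\frac1{n\,m^{n-1}}\quad\text{in general},\qquad 1-\frac{1}{(m-1)\,n^{(m-2)/(m-1)}}\quad\text{for symmetric }\A
\]
(Theorems \ref{general} and \ref{symmetric}). No admissible choice removes the exponential dependence on $n$ in the first bound or improves the exponent in the second (Proposition \ref{lower}).
\item Fix a weakly irreducible nonnegative tensor $\B$ with a nonzero entry outside its majorization matrix, and let $\A=(\rho(\B)+\eps)\I-\B$. As $\eps\downarrow0$, every classical matrix has convergence factor at least $1-O(\eps)$, while $W_*$ reduces the residual by a factor $O(\eps)$ at every step (Theorem \ref{singular}).
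\end{enumerate}

The linear model for admissibility is the nonnegative right subinverse \cite{OR}, or weak nonnegative splitting of the second type \cite{CP}. Comparisons between splittings of the two types are known for matrices \cite{CP}, and so is the construction of an approximate inverse column by column \cite{Anzt}. The variable $x^{[m-1]}$ has been used for Newton's method in \cite{He,LXG}.

Section 2 collects the notation and the basic lemmas. Section 3 treats the iteration schemes and Section 4 their convergence factors. Two examples are worked out in Section 5, and Section 6 concludes.

\section{Preliminaries}
Inequalities between vectors, matrices and tensors are entrywise. We write $e_l$ for the $l$th unit vector, $\one$ for the vector of ones, $O$ for the zero matrix, $\I$ for the identity tensor and $\rho$ for the spectral radius. The product $W\A$ is defined by $(W\A)_{ii_2\dots i_m}=\sum_lW_{il}a_{li_2\dots i_m}$. Standard facts on nonnegative matrices and M-matrices are taken from \cite{BP}. We put
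\[d=m-1.\]

\begin{Definition}\cite{DQW}
A real tensor is a $\mathcal Z$-tensor if its off-diagonal entries are nonpositive. It is a strong $\M$-tensor if it equals $\eta\I-\B$ with $\B$ nonnegative and $\eta>\rho(\B)$.
\end{Definition}

\begin{lem}\label{known}\cite{DQW,DW}
A $\mathcal Z$-tensor $\A$ is a strong $\M$-tensor if and only if $\A x^{d}>0$ for some $x>0$. In that case \eqref{sys} has a unique positive solution for every $b>0$.
\end{lem}

For a multi-index $\mu=(i_2,\dots,i_m)$, let $\am_\mu(y)$ and $\gm_\mu(y)$ be the arithmetic and geometric means of $y_{i_2},\dots,y_{i_m}$. We call $\mu$, and the entry $a_{i\mu}$, \emph{mixed} if $i_2,\dots,i_m$ are not all equal. For $y\ge0$ define
\begin{equation}\label{F}
F(y)=\A\big(y^{[1/d]}\big)^{d},\qquad\text{so that}\qquad F_i(y)=(My)_i+\sum_{\mu\text{ mixed}}a_{i\mu}\gm_\mu(y).
\end{equation}
Let $J(v)$ be the Jacobian of $F$ at $v>0$. For a matrix $W\ge O$, let $F[W]$ be the matrix with columns $F(We_1),\dots,F(We_n)$. In particular $F[I]=M$.

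\begin{lem}\label{basic}
Let $\A$ be a $\mathcal Z$-tensor, $v>0$, $y,z\ge0$ and $W\ge O$.
\begin{enumerate}
\item $F(y+z)\le F(y)+F(z)$ and $F(Wz)\le F[W]z$.
\item $J(v)\le M$, so $J(v)$ is a Z-matrix. Moreover $J(v)v=F(v)$ and $J(v)y\le F(y)\le My$. Hence $J(v)W\le F[W]\le MW$.
\item If $F(v)>0$, then $J(v)$ and $M$ are nonsingular M-matrices, and $F(y)\le F(v)$ implies $y\le v$.
\end{enumerate}
\end{lem}
\begin{pf}
Geometric means are continuous, nonnegative, nondecreasing, concave and homogeneous of degree one, and the mixed entries are nonpositive. So each $F_i$ is convex and homogeneous of degree one, which gives part 1. Also $F(y)\le My$ and $J(v)\le M$. Euler's identity gives $J(v)v=F(v)$, and convexity gives $F(y)\ge F(v)+J(v)(y-v)=J(v)y$. In part 3, the Z-matrices $J(v)$ and $M$ map $v>0$ to positive vectors, so they are nonsingular M-matrices. Finally, multiply $J(v)y\le F(y)\le F(v)=J(v)v$ by $J(v)^{-1}\ge O$.
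\end{pf}

We write $y_j=x_j^{[d]}$, $y_*=x_*^{[d]}$ and $J_*=J(y_*)$. Then \eqref{iter} reads
\[y_{j+1}=y_j+Wr_j,\qquad r_j=b-F(y_j),\qquad y_0=0.\]
It is called well defined if all $y_j\ge0$. When the matrix has to be shown we write $y_j(W)$. The \emph{convergence factor} is
\[\varrho(W,b)=\limsup_{j\to\infty}\|y_*-y_j\|^{1/j}.\]
For convergent iterations, using $x$ in place of $y$ gives the same number, because $x_*>0$.

\begin{Definition}\label{adm}
An $n\times n$ matrix $W\ge O$ is \emph{classical} if $WM\le I$. It is \emph{admissible} if it has no zero column and $F[W]\le I$, that is,
\[\A\big((We_l)^{[1/d]}\big)^{d}\le e_l,\qquad l=1,\dots,n.\]
\end{Definition}

Since the mixed entries of $\A$ are nonpositive, $W\ge O$ is classical exactly when $\I-W\A$ is nonnegative. Consider a splitting $P\A=E\I-\mathcal F$ of a preconditioned tensor, with $E$ a nonsingular matrix. Its iteration is \eqref{iter} with $W=E^{-1}P$, and its iteration tensor is $E^{-1}\mathcal F=\I-W\A$. The splitting is weak regular if $E^{-1}$ and $E^{-1}\mathcal F$ are nonnegative. So every weak regular splitting with a preconditioner $P\ge O$ gives a classical matrix.

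We also need Kober's inequality. A short proof is included for convenience.

\begin{lem}\label{kober}\cite{Kober}
For $g_1,\dots,g_m\ge0$ we have $\sum_pg_p^2-m\big(\prod_pg_p\big)^{2/m}\le\sum_{p<q}(g_p-g_q)^2$.
\end{lem}
\begin{pf}
For two numbers equality holds. In general let $g_m$ be the smallest number, $H$ the geometric mean of the others, and $H_0$ that of all $m$ numbers. The arithmetic mean of the others is at least $H\ge g_m$, so $\sum_{p<m}(g_p-g_m)^2\ge(m-1)(H-g_m)^2$. After adding the inequality for $g_1,\dots,g_{m-1}$, it remains to show $(m-2)g_m^2+mH_0^2\ge2(m-1)Hg_m$. This is the arithmetic--geometric mean inequality for $2(m-1)$ terms.
\end{pf}

\section{The preconditioned iteration schemes}
\subsection{Convergence and comparison for admissible matrices}

\begin{thm}\label{char}
Let $\A$ be a strong $\M$-tensor and $W$ a real $n\times n$ matrix. The following conditions are equivalent.
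\begin{enumerate}
\item $W$ is admissible.
\item For every $b>0$, iteration \eqref{iter} is well defined, all $r_j\ge0$, and $x_j\to x_*$.
\end{enumerate}
In that case the iterates are nondecreasing, $W$ is nonsingular, $T=I-J_*W$ is nonnegative, and $\varrho(W,b)=\rho(T)<1$.
\end{thm}
\begin{pf}
Let $W$ be admissible. We have $y_0=0$ and $r_0=b$. If $y_j\ge0$ and $r_j\ge0$, then $y_{j+1}\ge y_j$, and Lemma \ref{basic} gives
\[r_{j+1}\ge b-F(y_j)-F(Wr_j)\ge(I-F[W])r_j\ge0.\]
The same lemma gives $T\ge I-F[W]\ge O$. The vector $u^T=\one^TJ_*^{-1}$ is positive and $u^TT=u^T-\one^TW<u^T$. Hence $\rho(T)<1$, and $W=J_*^{-1}(I-T)$ is nonsingular.

Put $z_j=r_0+\dots+r_{j-1}$ and $z_*=(I-T)^{-1}b\ge b$. Then $y_j=Wz_j$, and $y_*=Wz_*$ because $J_*y_*=b$. Since $z_{j+1}=z_j+b-F(Wz_j)\le b+Tz_j$, induction yields
\begin{equation}\label{zerr}
z_*-z_j\ge T^jz_*\ge0.
\end{equation}
So the nondecreasing sequence $z_j$ converges, and $r_j\to0$. The limit of $y_j$ solves $F(y)=b$ and is at least $Wb>0$. By Lemma \ref{known} it is $y_*$. As $z_*>0$, \eqref{zerr} gives $\varrho(W,b)\ge\rho(T)$. The derivative of the iteration map at $y_*$ is $I-WJ_*=WTW^{-1}$, which gives the opposite inequality \cite[Section 10.1]{OR}.

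Conversely, assume condition 2. For all $b>0$ we have $Wb=y_1\ge0$ and $b-F(Wb)=r_1\ge0$. Letting $b\to e_l$ gives $W\ge O$ and $F[W]\le I$. The range of $W$ contains every $y_*$, hence the nonempty open set $\{y>0:F(y)>0\}$. So $W$ is nonsingular and has no zero column.
\end{pf}

\begin{prop}\label{compare}
Let $\A$ be a strong $\M$-tensor and $V$ a classical matrix.
\begin{enumerate}
\item If $W$ is admissible and $W\ge V$, then $0\le y_j(V)\le y_j(W)\le y_*$ for all $j$ and all $b>0$. In particular $\varrho(W,b)\le\varrho(V,b)$.
\item $M^{-1}$ is both classical and admissible, and $M^{-1}\ge V$.
\end{enumerate}
\end{prop}
\begin{pf}
1. The map $\phi(y)=y+V(b-F(y))=Vb+(\I-V\A)(y^{[1/d]})^d$ is nonnegative and order preserving on $y\ge0$. The residuals of $W$ are nonnegative, so $y_{j+1}(W)\ge\phi(y_j(W))$. By induction this is at least $\phi(y_j(V))=y_{j+1}(V)$.

2. We have $M^{-1}\ge O$ and $F[M^{-1}]\le MM^{-1}=I$. Multiplying $VM\le I$ on the right by $M^{-1}$ gives $V\le M^{-1}$.
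\end{pf}

When the conclusion of part 1 holds, we say that $W$ \emph{dominates} $V$.

\subsection{The parameter range of the preconditioner $P_{\alpha\beta}(s,k)$}
In this subsection and the next we assume, as in \cite{KK}, that $a_{i\dots i}=1$. Thus $M=I-L-U$, with $L,U\ge O$ strictly lower and strictly upper triangular. The preconditioner of \cite{KK} is $P_{\alpha\beta}(s,k)=I+S_\alpha^s+K_\beta^k$, where $1\le s,k\le n-1$,
\[(S^s_\alpha)_{i,i+s}=-\alpha_ia_{i(i+s)\dots(i+s)},\qquad (K^k_\beta)_{i,i-k}=-\beta_ia_{i(i-k)\dots(i-k)},\]
and the other entries of $S^s_\alpha$ and $K^k_\beta$ are zero. The Jacobi type splitting $\E_2-\mathcal F_2$ of \cite{KK} is \eqref{iter} with $W=P_{\alpha\beta}(s,k)$. The splittings $\E_3-\mathcal F_3$ and $\E_4-\mathcal F_4$ are its cases $\beta=0$ and $\alpha=0$.

Fix $i\ne l$. For $0\le\nu<d$, let $\kappa_\nu$ be the sum of $-a_{i\mu}$ over all $\mu$ with $\nu$ indices equal to $i$ and $d-\nu$ indices equal to $l$. Let $\tau$ be the largest nonnegative root of
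\[\tau^d=\kappa_0+\kappa_1\tau+\dots+\kappa_{d-1}\tau^{d-1},\]
and put $q^*_{il}=\tau^d$. With $q^*_{ii}=0$ this defines a matrix $Q^*$. We have $q^*_{il}\ge\kappa_0=-a_{il\dots l}$, and the inequality is strict unless $\kappa_1=\dots=\kappa_{d-1}=0$.

\begin{prop}\label{range}
Let $\A$ be a strong $\M$-tensor with unit diagonal, and let $P=I+Q$, where $Q=(q_{il})\ge O$ has zero diagonal.
\begin{enumerate}
\item $P$ is admissible if and only if $F[P]$ is a Z-matrix.
\item If $Q\le Q^*$, then $P$ is admissible. If $q_{il}$ is the only nonzero entry in its column of $Q$, then $q_{il}\le q^*_{il}$ is necessary for admissibility.
\item $P_{\alpha\beta}(s,k)$ is admissible whenever
\begin{equation}\label{box}
0\le\alpha_i\le\frac{q^*_{i,i+s}}{|a_{i(i+s)\dots(i+s)}|},\qquad 0\le\beta_i\le\frac{q^*_{i,i-k}}{|a_{i(i-k)\dots(i-k)}|},
\end{equation}
where a zero denominator means no upper bound. This box contains the unit box, and no larger box of nonnegative parameters has this property. If $\alpha=0$, $\beta=0$ or $s+k\ge n$, then \eqref{box} is also necessary for nonnegative parameters.
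\item If $P$ is admissible, it dominates every $I+Q'$ with $O\le Q'\le Q$ and $Q'\le L+U$. In particular, the upper corner of \eqref{box} dominates $P_{\alpha\beta}(s,k)$ for all parameters in $[0,1]$.
\end{enumerate}
\end{prop}
\begin{pf}
1. The diagonal conditions always hold, since $F[P]_{ll}\le(MP)_{ll}=1-((L+U)Q)_{ll}\le1$.

2. The function $F_i$ is nonincreasing in every variable other than $y_i$. Hence, for $i\ne l$,
\[F[P]_{il}\le F_i(e_l+q_{il}e_i)=q_{il}-\sum_{\nu<d}\kappa_\nu q_{il}^{\nu/d},\]
with equality if column $l$ of $Q$ has no other nonzero entry. The function $\sum_{\nu<d}\kappa_\nu t^{\nu-d}$ is zero or strictly decreasing for $t>0$. So the right side is nonpositive exactly when $q_{il}\le q^*_{il}$.

3. Sufficiency follows from part 2. A larger box contains a point at which one parameter violates \eqref{box} and all others vanish, and this point is not admissible. In the three special cases, each column of $S_\alpha^s+K_\beta^k$ has at most one nonzero entry.

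4. The matrix $I+Q'$ is classical, because $(I+Q')M=I-(L+U-Q')-Q'(L+U)\le I$. Apply Proposition \ref{compare}.
\end{pf}

\subsection{Jacobi, Gauss--Seidel and SOR type schemes}
To use the whole range in the other schemes, we let $P$ act from the right and split $F[P]$ in place of $PM$. Write
\[\hat A=F[P]=\hat D-\hat L-\hat U,\qquad W_{\gamma,\omega}(P)=\omega P(\hat D-\gamma\hat L)^{-1},\]
with $\hat D$ diagonal and $\hat L$, $\hat U$ strictly lower and strictly upper triangular. The choices $(\gamma,\omega)=(0,1)$, $(1,1)$ and $(\omega,\omega)$ give schemes of Jacobi, Gauss--Seidel and SOR type. For $P=I$ they are the unpreconditioned schemes of \cite{LLV}.

\begin{prop}\label{aor}
In the setting of Proposition \ref{range}, let $P$ be admissible, $0\le\gamma\le1$ and $0<\omega\le1$. Then $\hat A$ is a nonsingular M-matrix, and the following hold.
\begin{enumerate}
\item $W_{\gamma,\omega}(P)$ is admissible and dominates $W_{\gamma,\omega}(I)$.
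\item $P\hat A^{-1}$ is admissible and dominates every classical matrix.
\end{enumerate}
\end{prop}
\begin{pf}
Fix any $b>0$ and put $u^T=\one^TJ_*^{-1}>0$. The Z-matrix $\hat A$ satisfies $u^T\hat A\ge u^TJ_*P=\one^TP>0$, so it is a nonsingular M-matrix.

1. The matrix $E=\hat D-\gamma\hat L$ satisfies $E\ge\hat A$ and $E^{-1}\ge O$. By Lemma \ref{basic}, $F[\omega PE^{-1}]\le\omega\hat AE^{-1}\le I$. Also $\omega PE^{-1}\ge\omega E^{-1}$ has no zero column, so it is admissible.

Let $Q_L$ be the strictly lower triangular part of $Q$. From $\hat A\le MP$ we get $\hat D\le I$ and $-\hat L\le-L+Q_L-LQ_L$. Therefore
\[E\le I-\gamma L+\gamma Q_L-\gamma LQ_L\le(I-\gamma L)(I+\gamma Q_L).\]
Multiply by $(I-\gamma L)^{-1}\ge O$ on the left and by $E^{-1}$ on the right. This gives $(I-\gamma L)^{-1}\le(I+\gamma Q_L)E^{-1}\le PE^{-1}$. The matrix $W_{\gamma,\omega}(I)=\omega(I-\gamma L)^{-1}$ is classical since $M\le I-\gamma L$, so Proposition \ref{compare} applies.

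2. We have $F[P\hat A^{-1}]\le\hat A\hat A^{-1}=I$. The inequality $\hat A\le MP$ gives $M^{-1}\le P\hat A^{-1}$, and Proposition \ref{compare} applies again.
\end{pf}

\begin{rem}
The Gauss--Seidel and SOR type schemes of \cite{KK} are preconditioned from the left, and we do not enlarge their parameter range. Whenever they are weak regular splittings, they are dominated by the scheme in part 2.
\end{rem}

\subsection{The largest admissible preconditioner}
Part 1 of the next result is a known property of maximal nonnegative solutions; see \cite[Theorem 2.4]{LGW} and \cite[Theorem 5 and Corollary 8]{Guo}. A method for computing them is given in \cite{Guo}.

\begin{prop}\label{largest}
Let $\A$ be a strong $\M$-tensor.
\begin{enumerate}
\item As $\delta\downarrow0$, the positive solution of $F(v)=e_l+\delta\one$ decreases to a vector $w_l\ge0$ with $F(w_l)=e_l$. Every $y\ge0$ with $F(y)\le e_l$ satisfies $y\le w_l$.
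\item The matrix $W_*=[w_1,\dots,w_n]$ is admissible, and $W\le W_*$ for every admissible $W$. It has a positive diagonal and dominates every classical matrix.
\item If $w>0$, $F(w)=e_l$ and $J(w)$ is irreducible, then $w=w_l$.
\end{enumerate}
\end{prop}
\begin{pf}
1. By part 3 of Lemma \ref{basic}, the solutions decrease as $\delta\downarrow0$, and each of them is at least $y$. Now use the continuity of $F$.

2. We have $F[W_*]=I$, so no column vanishes. Maximality follows from part 1. In particular $W_*\ge M^{-1}$, which gives the positive diagonal and, by Proposition \ref{compare}, the domination.

3. The irreducible Z-matrix $J(w)$ maps $w>0$ to $e_l$, so it is a nonsingular M-matrix. From $J(w)w_l\le F(w_l)=J(w)w$ we get $w_l\le w$, and part 1 gives $w\le w_l$.
\end{pf}

\section{The convergence factor of the largest admissible preconditioner}
We begin with a normalization. Put $X=\diag(x_*)$ and replace $F(y)$ by $XF(X^dy)$ and $b$ by $Xb$. This multiplies $a_{i_1\dots i_m}$ by $(x_*)_{i_1}\cdots(x_*)_{i_m}$, so it preserves strong $\M$-tensors and symmetry. By homogeneity, $W\mapsto X^{-d}WX^{-1}$ is an order preserving bijection between the two sets of admissible matrices. It replaces $T=I-J_*W$ by $XTX^{-1}$.

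To bound $\varrho(W_*,b)$ we may therefore assume $y_*=\one$. Let $c_{i\mu}=-a_{i\mu}\ge0$ for off-diagonal entries and $c_{i\dots i}=0$. Since $b_i=\sum_\mu a_{i\mu}$, we then have
\begin{equation}\label{normal}
F_i(y)=b_iy_i+\sum_\mu c_{i\mu}\big(y_i-\gm_\mu(y)\big),\qquad
(J_*y)_i=b_iy_i+\sum_\mu c_{i\mu}\big(y_i-\am_\mu(y)\big).
\end{equation}

\subsection{General strong $\M$-tensors}
\begin{thm}\label{general}
For every strong $\M$-tensor of order $m$ and dimension $n$, and every $b>0$,
\[\varrho(W_*,b)\le1-\frac1{n\,m^{n-1}}.\]
\end{thm}
\begin{pf}
Assume \eqref{normal}. Put $G=J_*^{-1}$ and $C=m^{n-1}$. We first prove that
\begin{equation}\label{diagonal}
(W_*)_{ll}\ge G_{ll}/C,\qquad l=1,\dots,n.
\end{equation}
If the $i$th component of $Ge_l$ is maximal, then \eqref{normal} gives $(J_*Ge_l)_i\ge b_iG_{il}>0$, so $i=l$. Hence $t=C(\one-Ge_l/G_{ll})$ satisfies $t\ge0$ and $t_l=0$. The identity $J_*t=Cb-Ce_l/G_{ll}$ reads
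\begin{equation}\label{teq}
b_i(C-t_i)+\sum_\mu c_{i\mu}\big(\am_\mu(t)-t_i\big)=\frac{C}{G_{ll}}(e_l)_i.
\end{equation}

Define $\zeta_0=0$ and $\zeta_{p+1}=d(\zeta_p+1)$. At most $n-1$ components of $t$ are positive. So one of the $n$ disjoint intervals $(\zeta_p,\zeta_{p+1}]$, $0\le p\le n-1$, contains none of them. For this $p$ let $\Omega=\{i:t_i\le\zeta_p\}$, which contains $l$. Put $h_i=\exp(-t_i)$ for $i\in\Omega$ and $h_i=0$ otherwise.

Let $i\in\Omega$. Then $C-t_i\ge1$, because $1+\zeta_{n-1}=1+d+\dots+d^{n-1}\le C$. Moreover, for every $\mu$,
\[1-\gm_\mu(h)/h_i\le\am_\mu(t)-t_i.\]
If all indices of $\mu$ lie in $\Omega$, this is the inequality $1-\exp(-a)\le a$. Otherwise the left side is $1$, while $\am_\mu(t)>\zeta_{p+1}/d=\zeta_p+1\ge t_i+1$. By \eqref{normal} and \eqref{teq}, it follows that $F_i(h)/h_i\le(C/G_{ll})(e_l)_i$.

For $i\notin\Omega$ we have $h_i=0$, so $F_i(h)\le0$. As $h_l=1$, we conclude that $F(h)\le(C/G_{ll})e_l$. Proposition \ref{largest} gives $(G_{ll}/C)h\le w_l$, and \eqref{diagonal} follows.

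Now let $T=I-J_*W_*$. Then $G=W_*(I-T)^{-1}$ and both factors are nonnegative. By \eqref{diagonal}, every diagonal entry of $(I-T)^{-1}$ is at most $C$. All eigenvalues of $(I-T)^{-1}$ have positive real part, and $1/(1-\rho(T))$ is one of them. Therefore
\[\frac1{1-\rho(T)}\le\operatorname{tr}(I-T)^{-1}\le nC,\]
and Theorem \ref{char} completes the proof.
\end{pf}

\subsection{Symmetric strong $\M$-tensors}
A tensor is symmetric if its entries are invariant under all permutations of the $m$ indices. In this case the dependence on $n$ is sublinear. Inequality \eqref{picone} in the proof is a tensor analogue of the generalized Picone inequality; compare \cite{BF}.

\begin{thm}\label{symmetric}
For every symmetric strong $\M$-tensor of order $m$ and dimension $n$, and every $b>0$,
\[\varrho(W_*,b)\le1-\frac1{(m-1)\,n^{(m-2)/(m-1)}}.\]
\end{thm}
\begin{pf}
Assume \eqref{normal}, and write $W=W_*$, $T=I-J_*W$ and $\lambda=1-\rho(T)$. Let $z\ge0$, $z\ne0$, be a Perron vector of $T$, and let $g=Wz$. Then $J_*g=\lambda z$. Put $\sigma_i=z_i/g_i$ if $g_i>0$, and $\sigma_i=0$ otherwise. Since $g_i\ge W_{ii}z_i$ and $W_{ii}>0$,
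\begin{equation}\label{sigma}
z_i=\sigma_ig_i,\qquad \sigma_iW_{ii}\le1,\qquad g^TJ_*g=\lambda\sum_i\sigma_ig_i^2>0.
\end{equation}

\emph{Step 1.} Write $\A u^m=u^T\A u^d$, and let $\iota=(i_1,\dots,i_m)$ range over all $m$-tuples. Symmetrizing \eqref{normal} gives, for $u\ge0$,
\begin{align*}
\A u^m&=\sum_ib_iu_i^m+\sum_\iota c_\iota\Big(\frac1m\sum_pu_{i_p}^m-\prod_pu_{i_p}\Big),\\
g^TJ_*g&=\sum_ib_ig_i^2+\frac1{md}\sum_\iota c_\iota\sum_{p<q}(g_{i_p}-g_{i_q})^2.
\end{align*}
The first identity shows that $\A u^m\ge\sum_ib_iu_i^m$. Hence the minimum
\[\Lambda=\min\Big\{\A u^m:\ u\ge0,\ \sum_i\sigma_iu_i^m=1\Big\}\]
is attained and positive. By Lemma \ref{kober}, $\A(g^{[2/m]})^m\le d\,g^TJ_*g$. Together with \eqref{sigma}, this gives
\begin{equation}\label{Lambda}
\Lambda\le d\lambda.
\end{equation}
Let $u$ be a minimizer and put $\xi_i=\sigma_iu_i^d$, so that $\xi\ge0$ and $\xi\ne0$. If $u_i>0$, differentiating the quotient $\A u^m/\sum_l\sigma_lu_l^m$ in $u_i$ gives $(\A u^d)_i=\Lambda\xi_i$. If $u_i=0$, then $(\A u^d)_i\le0$ because $\A$ is a $\mathcal Z$-tensor. Thus $F(u^{[d]})\le\Lambda\xi$.

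\emph{Step 2.} Let $v>0$ and $x=v^{[1/d]}$. By the chain rule and symmetry,
\[J(v)_{il}=x_l^{1-d}\sum_{i_3,\dots,i_m}a_{ili_3\dots i_m}x_{i_3}\cdots x_{i_m},\qquad\text{so}\qquad\sum_ix_iJ(v)_{il}=x_l^{1-d}F_l(v).\]
Multiplying $F(y)\ge J(v)y$ by $x^T$ therefore gives
\begin{equation}\label{picone}
\sum_iv_i^{1/d}F_i(y)\ge\sum_iv_i^{1/d-1}F_i(v)\,y_i\qquad(y\ge0).
\end{equation}
Take $y=u^{[d]}$, and let $v$ be the positive solution of $F(v)=e_l+\delta\one$. The left side of \eqref{picone} is at most $\Lambda\sum_i\xi_iv_i^{1/d}$. The right side is at least $v_l^{1/d-1}u_l^d$. Letting $\delta\downarrow0$ and using Proposition \ref{largest}, we obtain
\[u_l^d\le\Lambda\,W_{ll}^{1-1/d}\sum_i\xi_iW_{il}^{1/d},\qquad l=1,\dots,n.\]

\emph{Step 3.} Multiply the last inequality by $\sigma_lg_l^{1/d}=\sigma_l^{1-1/d}z_l^{1/d}$, use $\sigma_lW_{ll}\le1$, and sum over $l$. H\"older's inequality and $\sum_lW_{il}z_l=g_i$ give
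\[\sum_l\xi_lg_l^{1/d}\le\Lambda\sum_i\xi_i\sum_l(W_{il}z_l)^{1/d}\le\Lambda\,n^{1-1/d}\sum_i\xi_ig_i^{1/d}.\]
The sum on the left is positive, since $\xi\ne0$ and $\xi_l>0$ implies $g_l>0$. With \eqref{Lambda} we get $1\le d\lambda n^{1-1/d}$. By Theorem \ref{char}, this is the assertion.
\end{pf}

\subsection{Lower bounds for all admissible matrices}
\begin{prop}\label{lower}
Let $m\ge3$ and $n\ge3$.
\begin{enumerate}
\item There are a symmetric strong $\M$-tensor and a vector $b>0$ such that every admissible $W$ has
\[\varrho(W,b)\ge1-\frac{2(m-1)}{n^{(m-2)/(m-1)}}.\]
\item There are a strong $\M$-tensor and a vector $b>0$ such that every admissible $W$ has
\[\varrho(W,b)\ge1-\frac{2}{(m-1)^{\lfloor(n-1)/2\rfloor}}.\]
\end{enumerate}
\end{prop}
\begin{pf}
In both parts we construct a $\mathcal Z$-tensor with $F(\one)>0$ and take $b=F(\one)$. The tensor is then a strong $\M$-tensor and $y_*=\one$. By Theorem \ref{char} it suffices to bound the spectral radius of $T=I-J_*W\ge O$ from below.

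1. Put $\chi=n^{1/d}$ and $\theta=n/(n+\chi)$. Let $\A=\I-\B$, where every entry of $\B$ is $(n+\chi)^{-d}$. Then $b=(1-\theta^d)\one$ and $J_*=I-\theta^d\one\one^T/n$. Direct substitution gives $\A(\one+\chi e_l)^d=((1+\chi)^d-1)e_l$. By part 3 of Proposition \ref{largest},
\[w_l=e_l+\frac{\one}{(1+\chi)^d-1}\le e_l+\frac{\one}{n}.\]
So every admissible $W$ has column sums at most $2$, and
\[\one^TT=\one^T-(1-\theta^d)\one^TW\ge\big(1-2(1-\theta^d)\big)\one^T.\]
Finally $1-\theta^d\le d(1-\theta)\le d\chi/n$.

2. Put $N=\lfloor(n-1)/2\rfloor$ and $\eta=d^{-N}$. Label the first $2N$ indices by $(p,\pm)$, $1\le p\le N$, and call this set $\Omega$. Let both $(N+1,+)$ and $(N+1,-)$ stand for the index $n$. Define
\[F_{p,\pm}(y)=y_{p,\pm}-(1-\eta)\,y_{p+1,\pm}^{1/d}\,y_{1,\mp}^{(d-1)/d}\quad(1\le p\le N),\qquad F_i(y)=y_i\quad(i\notin\Omega).\]
Let $w$ be column $(p,+)$ of an admissible $W$. The inequalities $F(w)\le e_{p,+}$ first force $w_i=0$ for $i\notin\Omega$. They then force the components $(N,-),\dots,(1,-)$ to vanish in turn, and finally give $w\le e_{p,+}$. The columns $(p,-)$ behave in the same way. Hence the principal submatrix of $T$ on $\Omega$ is $T_\Omega=I-J_\Omega\Delta$. Here $J_\Omega$ is the principal submatrix of $J_*$, and $\Delta$ is diagonal with diagonal entries in $(0,1]$.

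Put $\psi_p=1-d^{\,p-N-1}$, so that $\psi_{N+1}=0$ and $\psi_p\ge1-1/d$ for $p\le N$. For $1\le p\le N$,
\[\tfrac1d\psi_{p+1}+\big(1-\tfrac1d\big)\psi_1=\psi_p-\big(1-\tfrac1d\big)\eta\ge(1-\eta)\psi_p.\]
The positive vector $v$ with $v_{p,\pm}=\psi_p$ thus satisfies $J_\Omega v\le(1-(1-\eta)^2)v\le2\eta v$. It follows that $T_\Omega\Delta^{-1}v\ge(1-2\eta)\Delta^{-1}v$, and so $\rho(T)\ge\rho(T_\Omega)\ge1-2\eta$.
\end{pf}

\subsection{Nearly singular tensors}
The graph of a nonnegative tensor $\B$ has an arc from $i$ to $l$ if $l$ occurs in some $\mu$ with $\B_{i\mu}>0$. The tensor is weakly irreducible if this graph is strongly connected. In that case $\B x^d=\rho(\B)x^{[d]}$ for some $x>0$ \cite{FGH}.

\begin{thm}\label{singular}
Let $\B$ be a weakly irreducible nonnegative tensor, and let $\A_\eps=(\rho(\B)+\eps)\I-\B$. There are $C,\eps_0>0$, depending only on $\B$, such that the following hold for $\A_\eps$ whenever $0<\eps<\eps_0$ and $b>0$.
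\begin{enumerate}
\item For $W=W_*$ we have $\|r_{j+1}\|_1\le C\eps\|r_j\|_1$ for all $j\ge0$, and $\varrho(W_*,b)\le C\eps$.
\item If $\B$ has a nonzero mixed entry, then $\varrho(V,b)\ge1-C\eps$ for every classical $V$.
\end{enumerate}
\end{thm}
\begin{pf}
Let $F_\eps$, $J_\eps$ and $M_\eps$ belong to $\A_\eps$, so that $F_\eps(y)=F_0(y)+\eps y$. Choose $v>0$ with $F_0(v)=0$. All the matrices $J_\eps(y)$, $y>0$, are irreducible Z-matrices, and $J_0(v)v=0$. So $J_0(v)$ is a singular irreducible M-matrix. Its kernel is spanned by $v$, and it has a left null vector $u>0$ with $u^Tv=1$.

1. Fix $l$ and consider the equations
\[F_\eps(y)=\theta e_l,\qquad u^Ty=1\]
near $(y,\theta,\eps)=(v,0,0)$. Their derivative in $(y,\theta)$ at this point is nonsingular. Indeed, if $J_0(v)h=ae_l$ and $u^Th=0$, then multiplication by $u^T$ gives $a=0$, and hence $h=0$. The implicit function theorem yields solutions $y=v^{(l)}=v+O(\eps)$ and $\theta=\theta_l$. They satisfy
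\[\theta_lu_l=u^TF_0(v^{(l)})+\eps=\eps+O(\eps^2).\]
For small $\eps>0$, part 3 of Proposition \ref{largest} gives $w_l=v^{(l)}/\theta_l$.

Let $y=W_*z$ with $z\ge0$, $z\ne0$. Then $\bar y=y/u^Ty$ is a convex combination of the $v^{(l)}$, so $\bar y=v+O(\eps)$ uniformly in $z$. By homogeneity $J_\eps(y)=J_\eps(\bar y)$. Euler's identity and Taylor's theorem give
\[(I-J_\eps(y)W_*)e_l=\theta_l^{-1}\Big[F_\eps(v^{(l)})-F_\eps(\bar y)-J_\eps(\bar y)(v^{(l)}-\bar y)\Big]=O(\eps^{-1})\,O(\eps^2).\]
Thus $\|I-J_\eps(y)W_*\|_1\le C\eps$, with $C$ independent of $z$ and $\eps$.

By the proof of Theorem \ref{char}, $y_*$ and all $y_j$ with $j\ge1$ have this form. This gives the bound on $\varrho(W_*,b)$. For the residuals, Euler's identity gives $r_1=(I-J_\eps(y_1)W_*)r_0$, and convexity gives $0\le r_{j+1}\le(I-J_\eps(y_j)W_*)r_j$ for $j\ge1$.

2. By \eqref{F}, a nonzero mixed entry implies $M_0\ge J_0(v)$ and $M_0\ne J_0(v)$. The Perron root of an irreducible nonnegative matrix is strictly monotone in the entries. Hence the Z-matrix $M_0$ is a nonsingular M-matrix, and $O\le M_\eps^{-1}\le M_0^{-1}$. The matrix $I-M_\eps^{-1}J_*=M_\eps^{-1}(M_\eps-J_*)$ is nonnegative. Since $J_*v\le F_\eps(v)=\eps v$, after enlarging $C$ we have
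\[(I-M_\eps^{-1}J_*)v\ge v-\eps M_0^{-1}v\ge(1-C\eps)v.\]
By Proposition \ref{compare} and Theorem \ref{char}, $\varrho(V,b)\ge\varrho(M_\eps^{-1},b)=\rho(I-M_\eps^{-1}J_*)\ge1-C\eps$.
\end{pf}

\begin{rem}
Take for $\B$ the tensor of ones. Part 2 shows that no choice of classical matrices has a convergence factor bounded below one in terms of $m$ and $n$ alone, even for symmetric tensors. Theorems \ref{general} and \ref{symmetric} therefore cannot be obtained from weak regular splittings with nonnegative preconditioners.
\end{rem}

\section{Examples}
The values in this section come from closed formulas.

\medskip\noindent\textbf{Example 1.} Take the tensor of \cite[Example 1]{KK}, with $m=n=3$ and $s=k=2$. The relevant entries are
\[a_{133}=-0.05,\quad a_{113}+a_{131}=-0.05,\qquad a_{311}=-0.04,\quad a_{313}+a_{331}=-0.13.\]
The two equations for $\tau$ are $\tau^2=0.05+0.05\tau$ and $\tau^2=0.04+0.13\tau$. Since $s+k\ge n$, Proposition \ref{range} shows that $P_{\alpha\beta}(2,2)$ is admissible exactly when
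\[0\le\alpha_1\le1.25,\qquad0\le\beta_3\le\frac{(0.13+\sqrt{0.1769})^2}{0.16}=1.894\ldots.\]
Outside this rectangle the iteration may still converge for a particular $b$, as reported in \cite{KK} for $b=\one$. It cannot do so with nonnegative residuals for every $b>0$.

\medskip\noindent\textbf{Example 2.} Let $0<a<1$ and $\A x^2=(x_1^2-ax_1x_2,\ x_2^2-ax_1x_2)^T$. Here $M=I$, so $P_{\alpha\beta}(1,1)=I$ for all parameters. On the other hand, $q^*_{12}=q^*_{21}=a^2$. For $P=I+Q^*$ we get $F[P]=(1-a^2)I$, and the Jacobi type scheme of Proposition \ref{aor} uses
\[W_{0,1}(P)=\frac1{1-a^2}\begin{pmatrix}1&a^2\\a^2&1\end{pmatrix}=W_*.\]
Put $t=(x_*)_2/(x_*)_1$, which lies in $(a,1/a)$. Then
\[I-J_*=\frac a2\,\one\,(t,\ t^{-1}),\qquad I-J_*W_*=\frac{a}{2t(1-a^2)}\,\one\,\big((t-a)^2,\ (1-at)^2\big).\]
Hence, for every $b>0$ and every classical $V$,
\[\varrho(V,b)\ge\frac a2(t+t^{-1})\ge a,\qquad\varrho(W_*,b)=\frac{a\big[(1+a^2)(t+t^{-1})-4a\big]}{2(1-a^2)}<\frac{1-a^2}2.\]
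For $a=0.99$ and $b=\one$, the best classical factor is $0.99$, while the new factor is $a(1-a)/(1+a)<0.005$.

\section{Concluding remarks}
For strong $\M$-tensors, we characterized the fixed matrices for which \eqref{iter} converges with nonnegative residuals for every positive right-hand side. This gives the largest admissible parameter box for the preconditioners of \cite{KK}. It also gives a matrix $W_*$ that dominates all classical schemes and whose convergence factor is bounded below one in terms of $m$ and $n$ only. For symmetric tensors of fixed order, the worst value of $1-\varrho(W_*,b)$ is of exact order $n^{-(m-2)/(m-1)}$, and no admissible choice has a better order.

The bounds of Theorems \ref{general} and \ref{symmetric} are asymptotic, and the lower bounds of Proposition \ref{lower} concern admissible matrices. Each entry of $Q^*$ costs one scalar polynomial equation. Forming $W_*$ costs $n$ multilinear systems, solved once for each tensor, so it is mainly of interest when many right-hand sides share one tensor. For nonsymmetric tensors, the exact base of the exponential in the worst case is not determined here.

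\end{document}
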